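\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\spn}[1]{\|#1\|_{\mathrm{sp}}}
\newcommand{\lac}{\lambda_{\mathrm{ac}}}
\newcommand{\ls}{\lambda_{\mathrm{s}}}
\DeclareMathOperator{\dist}{dist}

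\title{The exact range of bounded solvability of multiplicative Poisson equations for mixing Feller kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine for which bounded continuous rewards the Multiplicative Poisson Equation (MPE) of an uncontrolled Feller chain has a bounded continuous solution, assuming that some Ces\`aro average of the kernel satisfies Dobrushin's mixing condition. A solution exists if and only if the Donsker--Varadhan variational problem has a strictly larger value over laws absolutely continuous with respect to the invariant measure than over singular ones, where mass at infinity counts as singular. Half the difference of the two values is the signed span distance from the reward to the boundary of the set of solvable rewards. This replaces the worst-case span bound of Pitera and Stettner by the exact threshold of each kernel. Without the mixing assumption the solvable rewards form a meagre set, so we also obtain a characterisation of all Feller kernels whose MPE is solvable for every bounded continuous reward. For mixing strong Feller kernels, in particular on denumerable spaces, the threshold is an explicit geometric escape rate. An example shows that this last formula fails for general Feller kernels.
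\end{abstract}

\section{Introduction}
This paper describes the rewards for which a mixing Markov chain admits a bounded solution to the \emph{Multiplicative Poisson Equation} (MPE). Let $\bP$ be a Feller kernel on a separable metric space $E$, let $(x_i)$ be the associated chain, and let $g$ be a bounded continuous reward. One looks for a bounded continuous function $w$ and a constant $\lambda$ such that
\begin{equation}\label{eq:mpe}
w(x)+\lambda=g(x)+\ln\int_E e^{w(y)}\,\bP(x,dy),\qquad x\in E.
\end{equation}
If they exist, the averaged entropic utility $\frac1n\ln\Eb_x\exp(\sum_{i<n}g(x_i))$ converges to $\lambda$ at rate $1/n$, uniformly in $x$. For this reason \eqref{eq:mpe} is a basic equation of long-run risk sensitive control, see \cite{DiMSte2000,DiMSte2007}.

Mixing guarantees a solution for small rewards, see \cite{DiMSte2000,KonMey2003}, but not for all of them. Pitera and Stettner \cite[Theorem 4.1]{PitSte} proved that if the Dobrushin coefficient of $\bP$ is at most $\Lambda<1$, then \eqref{eq:mpe} is solvable whenever
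\begin{equation}\label{eq:PS}
\spn{g}:=\tfrac12(\sup g-\inf g)<k(\Lambda):=-\tfrac12\ln\Lambda,
\end{equation}
and that no larger constant works for all such kernels. For a given kernel this bound can be far from optimal. They also left open the problem of characterising the kernels for which every reward is solvable; on finite spaces the answer is due to Cavazos-Cadena and Hern\'andez-Hern\'andez \cite{CavHer2009}. Sufficient conditions finer than \eqref{eq:PS} come from the essential spectral radius formulas of Wu \cite{Wu2004} and Hennion \cite{Hen2007}. On compact spaces and under topological irreducibility, Verbitskiy \cite{Ver} recently showed that a positive operator has a strictly positive continuous eigenfunction exactly when its normalised iterates are bounded above and away from zero.

Our starting point is the Donsker--Varadhan problem of maximising $m(g)-I(m)$, where $I$ is the rate function of the chain. Assume that a Ces\`aro average of $\bP$ has Dobrushin coefficient below one, and let $\nu$ be the invariant measure. Let $\lac(g)$ and $\ls(g)$ be the values of the problem over $m$ absolutely continuous and singular with respect to $\nu$, respectively; on non-compact spaces the singular $m$ may charge infinity. We prove that the set $\cS$ of solvable rewards is $\{g:\ls(g)<\lac(g)\}$ and that, in the span seminorm,
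\begin{equation}\label{eq:signed}
\dist(g,\cS^c)-\dist(g,\cS)=\tfrac12\bigl(\lac(g)-\ls(g)\bigr).
\end{equation}
At $g=0$ this shows that the best constant in \eqref{eq:PS} for a given kernel is
\[
\kappa(\bP)=\tfrac12\inf\{I(m): m\text{ singular}\}.
\]
We also show that the mixing assumption is necessary for $\cS$ to contain a ball. Together these results answer the question from \cite{PitSte} for all Feller kernels. If $\bP$ is in addition strong Feller, then $\kappa(\bP)$ is a geometric escape rate of the type used in \cite{Wu2004,Hen2007}. In general it is not: we exhibit two kernels with the same rate and the same Dobrushin coefficients, one with $\kappa(\bP)=k(\Lambda)$ and one with $\kappa(\bP)=\infty$.

Several ingredients are classical. The variational formula is that of Donsker and Varadhan \cite{DonVar1975}, and its restriction to absolutely continuous measures appears in large deviation lower bounds, see \cite{LiuWu2009,deA2022}. Constructing an eigenfunction by removing a rank-one minorant from a resolvent is a standard device, see \cite{Num1984,KonMey2003}. We produce unsolvable rewards with Ekeland's principle, following the way Israel \cite{Isr1979} used the Bishop--Phelps theorem to produce phase transitions. Finally, the condition $\ls<\lac$ is analogous to the ``gap at infinity'' criteria for strong positive recurrence of countable matrices and Markov shifts, see \cite{Swa2017,Vel2024} and references therein. Those criteria do not concern boundedness of $w$, and in our setting the obstruction can also be a singular measure of full support on a compact space.

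Section~\ref{S:prelim} fixes the setting and explains the role of the mixing assumption. Section~\ref{S:rate} collects the variational tools. The main results, that is the existence criterion and \eqref{eq:signed}, are proved in Section~\ref{S:given}. Section~\ref{S:all} treats the threshold $\kappa(\bP)$ and solvability for all rewards, Section~\ref{S:geom} relates the threshold to escape rates, and Section~\ref{S:ex} contains examples.

\section{Preliminaries}\label{S:prelim}
Let $E$ be a separable metric space with Borel $\sigma$-field $\cE$; local compactness, assumed in \cite{PitSte}, will not be needed. We write $\cP(E)$ for the probability measures on $E$ and $C(E)$ for the bounded continuous real functions, with supremum norm $\|\cdot\|$. Put
\[
C_+:=\{v\in C(E):\inf v>0\},\qquad \cF:=\{f\in C(E):0\le f\le1\}.
\]
The seminorm $\spn{\cdot}$ is the norm of the Banach space $C(E)/\bR$, and $\dist$ always refers to it. We use the conventions $\inf\emptyset=\infty$, $\sup\emptyset=-\infty$ and $k(0)=\infty$.

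Throughout, $\bP$ is a Markov kernel on $E$ with the Feller property $\bP C(E)\subset C(E)$. Its iterates are denoted by $\bP^n$, and $\Pb_x$, $\Eb_x$ refer to the chain started at $x_0=x$. For $g\in C(E)$ let $T_gf:=g+\ln\bP e^f$. This operator is monotone and commutes with the addition of constants, so it is nonexpansive for both $\|\cdot\|$ and $\spn{\cdot}$. The set of \emph{solvable} rewards is
\[
\cS:=\{g\in C(E): T_gw=w+\lambda\text{ for some }(w,\lambda)\in C(E)\times\bR\}.
\]
For a positive linear operator $Q$ on $C(E)$ let $r(Q)=\lim_n\|Q^n1\|^{1/n}$ be its spectral radius. We have $T_g^n0(x)=\ln\Eb_x\exp(\sum_{i<n}g(x_i))$, and we set
\[
\lambda(g):=\lim_{n\to\infty}\tfrac1n\sup_{x\in E}T_g^n0(x)=\ln r(e^g\bP).
\]
The map $g\mapsto\lambda(g)$ is monotone, vanishes at $0$ and commutes with the addition of constants. If $(w,\lambda)$ solves \eqref{eq:mpe}, then
\begin{equation}\label{eq:iterates}
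\|T_g^n0-n\lambda\|\le2\|w\|,\qquad n\in\bN,
\end{equation}
and in particular $\lambda=\lambda(g)$.

The Dobrushin coefficient of a Markov kernel $Q$ is
\[
\Delta(Q):=\sup\{|Q(x,B)-Q(x',B)|:x,x'\in E,\ B\in\cE\}.
\]
It is convex in $Q$. We say that $\bP$ satisfies the \emph{averaged mixing condition} if
\begin{equation}\tag{A.0}\label{A.0}
\Delta(\bA_N)<1\quad\text{for some }N\ge1,\qquad\text{where }\bA_N:=\frac1N\sum_{i=0}^{N-1}\bP^i.
\end{equation}
The (multi-step) mixing condition of \cite{PitSte}, with $\Lambda\in(0,1)$ and $n\ge1$, is
\begin{equation}\tag{A.1}\label{A.1}
\Delta(\bP^n)\le\Lambda.
\end{equation}
By convexity \eqref{A.1} implies \eqref{A.0} with $N=n+1$. Unlike \eqref{A.1}, condition \eqref{A.0} allows periodic chains. We need two standard consequences of it.

\begin{proposition}\label{pr:minor}
Assume \eqref{A.0}, and put $\bA:=\bA_N$ and $\theta:=\Delta(\bA)$. Then:
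\begin{enumerate}
\item $\bP$ has a unique invariant measure $\nu\in\cP(E)$, and $|\bA^j(x,B)-\nu(B)|\le\theta^j$ for all $x\in E$, $B\in\cE$ and $j\ge1$.
\item For every $c\in(0,1)$ there is a finite measure $\eta$, equivalent to $\nu$, such that $\sum_{n\ge0}c^n\bP^n(x,\cdot)\ge\eta$ for all $x\in E$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1.) The kernel $\bA$ is a $\theta$-contraction of $\cP(E)$ in total variation. It therefore has a unique fixed point $\nu$, and the estimate holds. As $\nu\bP$ is also fixed by $\bA$, we get $\nu\bP=\nu$. Every $\bP$-invariant probability is fixed by $\bA$, which gives uniqueness.

(2.) Since $\cE$ is countably generated, the $\nu$-absolutely continuous part of $\bA^j(x,\cdot)$ has a density that is jointly measurable in $(x,y)$. Let $a_j(x,y)$ be the minimum of this density and $1$. By part 1, $\int a_j(x,y)\nu(dy)\ge1-\theta^j$. The inequality $ab\ge a+b-1$ for $a,b\in[0,1]$ gives
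\[
\int_E a_j(x,y)a_j(y,z)\,\nu(dy)\ge b_j(z):=\Bigl(\int_E a_j(y,z)\,\nu(dy)-\theta^j\Bigr)^+ .
\]
Hence $\bA^{2j}(x,dz)\ge b_j(z)\nu(dz)$. Moreover $0\le b_j\le1$ and $\nu(b_j)\ge1-2\theta^j$, so $\nu(b_j=0)\le2\theta^j$. The kernel $\bA^{2j}$ is a convex combination of $\bP^0,\dots,\bP^{2jN}$, whence $\sum_nc^n\bP^n\ge c^{2jN}\bA^{2j}$. We may thus take $\eta(dz):=\sum_{j\ge1}2^{-j}c^{2jN}b_j(z)\nu(dz)$.
\end{proof}

From now on $\nu$ denotes this invariant measure. The next result shows that no bound of the form \eqref{eq:PS}, however small the constant, can hold without \eqref{A.0}.

\begin{proposition}\label{pr:meagre}
If \eqref{A.0} fails, then $\cS$ is meagre in $C(E)$. In particular, unsolvable rewards are dense.
\end{proposition}

\begin{proof}
The sets $K_M:=\{g:\sup_n\spn{T_g^n0}\le M\}$, $M\in\bN$, are closed, and they cover $\cS$ by \eqref{eq:iterates}. Suppose that some $K_M$ has an interior point $g$. Take $\epsilon>0$ with $g+\epsilon f\in K_M$ for all $f\in\cF$, and fix $n\ge1$.

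We have $\Delta(\bA_n)=1$, and on a metric space total variation can be computed with test functions from $\cF$. So there are $y_j,z_j\in E$ and $f_j\in\cF$ with $\bA_nf_j(y_j)\to1$ and $\bA_nf_j(z_j)\to0$. Thus $\sum_{i<n}f_j(x_i)$ tends in probability to $n$ under $\Pb_{y_j}$ and to $0$ under $\Pb_{z_j}$. Since $\exp(\sum_{i<n}g(x_i))$ lies between two positive constants, the function $T_{g+\epsilon f_j}^n0-T_g^n0$ tends to $n\epsilon$ along $y_j$ and to $0$ along $z_j$. Its span seminorm is at most $2M$, so $n\epsilon\le4M$. This is false for large $n$. The last claim follows from Baire's theorem.
\end{proof}

\section{Rate function and its maximisers under mixing}\label{S:rate}
In this section we set up the variational problem and study its maximisers. To account for mass escaping to infinity we work with \emph{means}, that is, positive linear functionals $m$ on $C(E)$ with $m(1)=1$. They form a convex set $\cM\supset\cP(E)$, which is compact in the weak$^*$ topology. If $E$ is compact, then $\cM=\cP(E)$. The Donsker--Varadhan rate function
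\[
I(m):=\sup_{v\in C_+}m\Bigl(\ln\frac{v}{\bP v}\Bigr)\in[0,\infty],\qquad m\in\cM,
\]
is lower semicontinuous. We recall the formula of \cite{DonVar1975}, with its short proof, in the form we need.

\begin{lemma}\label{lm:DV}
Let $Q$ be a positive linear operator on $C(E)$ with $Q1\in C_+$. Then
\begin{equation}\label{eq:CW}
\ln r(Q)=\inf_{v\in C_+}\sup_{x\in E}\ln\frac{Qv(x)}{v(x)}=\max_{m\in\cM}\inf_{v\in C_+}m\Bigl(\ln\frac{Qv}{v}\Bigr).
\end{equation}
In particular, for every $g\in C(E)$,
\begin{equation}\label{eq:DV}
\lambda(g)=\max_{m\in\cM}\,[m(g)-I(m)].
\end{equation}
\end{lemma}

\begin{proof}
If $Qv\le sv$ with $v\in C_+$, then $r(Q)\le s$. If $s>r(Q)$, then $v:=\sum_{n\ge0}s^{-n}Q^n1$ belongs to $C_+$ and satisfies $Qv\le sv$. This proves the first equality. The expression $m(\ln Qe^f-f)$ is affine and continuous in $m$. It is continuous in $f\in C(E)$, and convex in $f$ by H\"older's inequality. Since $\sup\varphi=\max_{m}m(\varphi)$ for $\varphi\in C(E)$, the second equality follows from the minimax theorem \cite{Sion1958}. Taking $Q=e^g\bP$ gives \eqref{eq:DV}.
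\end{proof}

A mean attaining the maximum in \eqref{eq:DV} is called a \emph{maximiser} for $g$. Under \eqref{A.0} we define the \emph{singular mass} of $m\in\cM$ by
\[
\sigma(m):=\lim_{\delta\downarrow0}\sup\{m(f):f\in\cF,\ \nu(f)\le\delta\}.
\]
For $m\in\cP(E)$, regularity of Borel measures shows that $\sigma(m)$ is the mass of the $\nu$-singular part of $m$. We call $m\in\cM$ \emph{singular} if $\sigma(m)=1$. Equivalently, there are $f_j\in\cF$ with
\begin{equation}\label{eq:sing}
\nu(f_j)\to0,\qquad m(f_j)\to1.
\end{equation}
Let $\cM_{\mathrm s}$ be the set of singular means and $\cM_{\mathrm{ac}}:=\{m\in\cP(E):m\ll\nu\}$. We put
\[
\lac(g):=\sup_{m\in\cM_{\mathrm{ac}}}[m(g)-I(m)],\qquad
\ls(g):=\sup_{m\in\cM_{\mathrm s}}[m(g)-I(m)].
\]
Jensen's inequality gives $I(\nu)=0$, so $\nu(g)\le\lac(g)\le\lambda(g)$. Also $-\infty\le\ls(g)\le\lambda(g)$. The next lemma gives lower bounds for the rate of singular means.

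\begin{lemma}\label{lm:lower}
Let $n\ge1$ and let $Q$ be a convex combination of $\bP^0,\dots,\bP^n$. Suppose that $m\in\cM$ and $f_j\in\cF$ satisfy $m(f_j)\to1$ and $\limsup_j\|Qf_j\|\le b$. Then $nI(m)\ge-\ln b$.
\end{lemma}

\begin{proof}
For $v\in C_+$ and $0\le i\le n$, telescoping gives $m(\ln v-\ln\bP^iv)\le nI(m)$. By concavity of the logarithm, $m(\ln v-\ln Qv)\le nI(m)$. Take $v=\epsilon+f_j$ with $\epsilon\in(0,1)$. Concavity also gives
\begin{equation}\label{eq:concave}
\ln(\epsilon+f_j)\ge(1-f_j)\ln\epsilon,
\end{equation}
so that $nI(m)\ge(1-m(f_j))\ln\epsilon-\ln(\epsilon+\|Qf_j\|)$. Let $j\to\infty$ and then $\epsilon\downarrow0$.
\end{proof}

\begin{proposition}\label{pr:necessary}
Assume \eqref{A.0} and let $g\in\cS$. Then $g$ has exactly one maximiser, this maximiser belongs to $\cM_{\mathrm{ac}}$, and $\ls(g)<\lac(g)=\lambda(g)$.
\end{proposition}

\begin{proof}
Let $w$ solve the MPE and consider the twisted Feller kernel $\tilde\bP v:=\bP(e^wv)/\bP e^w$. Objects associated with it carry a tilde. With $c:=e^{-2\spn w}$ we have $c\bP\le\tilde\bP\le c^{-1}\bP$. Hence $\tilde\bA_N\ge c^N\bA_N$, and by convexity
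\[
\tilde\theta:=\Delta(\tilde\bA_N)\le c^N\Delta(\bA_N)+1-c^N<1.
\]
By Proposition~\ref{pr:minor}, $\tilde\bP$ has an invariant measure $\tilde\nu$, which is the setwise limit of $\nu\tilde\bA_N^j$. Since $\nu\tilde\bP^i\le c^{-i}\nu$ for all $i$, we get $\tilde\nu\ll\nu$.

The MPE gives $\ln(v/\tilde\bP v)=\ln(e^wv/\bP(e^wv))+\lambda(g)-g$, and therefore
\begin{equation}\label{eq:twist}
\tilde I(m)=\lambda(g)-[m(g)-I(m)],\qquad m\in\cM.
\end{equation}
Let $m$ be a maximiser. Then $\tilde I(m)=0$, so $m(tf-\ln\tilde\bP e^{tf})\le0$ for all $t\in\bR$ and $f\in C(E)$. Differentiating at $t=0$, which can be done in the supremum norm, we obtain $m(f)=m(\tilde\bP f)$. Consequently $m(f)=m(\tilde\bA_N^jf)\to\tilde\nu(f)$, because $\tilde\bA_N^jf\to\tilde\nu(f)$ uniformly. Thus $m=\tilde\nu$ and $\lac(g)=\lambda(g)$.

Now let $m$ be singular, with $f_j$ as in \eqref{eq:sing}. Then $\tilde\nu(f_j)\to0$ and $\tilde\bA_Nf_j\le\tilde\nu(f_j)+\tilde\theta$. Lemma~\ref{lm:lower}, applied to $\tilde\bP$, gives $N\tilde I(m)\ge-\ln\tilde\theta$. By \eqref{eq:twist}, $\ls(g)\le\lambda(g)+\frac1N\ln\tilde\theta<\lambda(g)$.
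\end{proof}

The last tool turns a mean with finite rate and positive singular mass into an unsolvable reward.

\begin{proposition}\label{pr:ekeland}
Assume \eqref{A.0}. Let $g\in C(E)$, let $m\in\cM$ satisfy $I(m)<\infty$, and let $0<a<\sigma(m)$. Then there is $g'\in C(E)\setminus\cS$ such that
\[
2a\spn{g'-g}\le\lambda(g)-m(g)+I(m).
\]
\end{proposition}

\begin{proof}
The function $\Phi(h):=\lambda(h)-m(h)+I(m)$ is well defined and continuous on the Banach space $C(E)/\bR$, and it is nonnegative by \eqref{eq:DV}. Ekeland's variational principle \cite{Eke1974} yields $g'$ such that
\[
\Phi(g')+2a\spn{g'-g}\le\Phi(g),\qquad \Phi(h)\ge\Phi(g')-2a\spn{h-g'}\quad\text{for all }h.
\]
The first inequality gives the required bound. It remains to show that $g'\notin\cS$.

Fix $f\in\cF$, and for $t>0$ let $m_t$ be a maximiser for $g'+tf$. Since $2\spn f\le1$, the second inequality and \eqref{eq:DV} give
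\[
t\,m(f)-ta\le\lambda(g'+tf)-\lambda(g')\le t\,m_t(f).
\]
Moreover $m_t(g')-I(m_t)\ge\lambda(g')-t$. As $I$ is lower semicontinuous, any cluster point $m'$ of $(m_t)$ as $t\downarrow0$ is a maximiser for $g'$, and it satisfies $m(f)\le m'(f)+a$. If $g'\in\cS$, then by Proposition~\ref{pr:necessary} the mean $m'$ does not depend on $f$ and $\sigma(m')=0$. This gives $\sigma(m)\le a$, a contradiction.
\end{proof}

\section{Existence of a bounded solution for a given reward function}\label{S:given}
We now prove the two main results. The first one decides solvability for a given kernel and a given reward.

\begin{theorem}\label{th:criterion}
Let $\bP$ be a Feller kernel satisfying \eqref{A.0} and let $g\in C(E)$. The following conditions are equivalent:
\begin{enumerate}
\item[(i)] the MPE has a solution $(w,\lambda)\in C(E)\times\bR$;
\item[(ii)] $\ls(g)<\lac(g)$;
\item[(iii)] no maximiser for $g$ is singular.
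\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{pr:necessary} shows that (i) implies (ii), and (ii) clearly implies (iii). We complete the proof by constructing either a solution or a singular maximiser.

Let $L:=e^{g-\lambda(g)}\bP$, so that $r(L)=1$, and let
\[
G:=(2-L)^{-1}=\sum_{n\ge0}2^{-n-1}L^n.
\]
Since $L\ge e^{-2\spn g}\bP$, Proposition~\ref{pr:minor} provides, after rescaling, a finite measure $\eta$ equivalent to $\nu$ such that
\begin{equation}\label{eq:G}
Gv\ge2\eta(v)\qquad\text{for all nonnegative }v\in C(E).
\end{equation}
Put $Rv:=Gv-\eta(v)$. For $v\ge0$ we have $Rv\ge\frac12Gv\ge\frac14v$, so Lemma~\ref{lm:DV} applies to $R$.

\medskip\noindent
\emph{Case 1: $r(R)<1$.} Let $h:=\sum_{n\ge0}R^n1$ and $u:=Gh$. Both functions belong to $C_+$. From $h-Rh=1$ and $2u-Lu=h$ we get
\[
Lu-u=u-h=\eta(h)-1.
\]
If this constant were positive, we would have $Lu\ge su$ for some $s>1$. If it were negative, we would have $Lu\le su$ for some $s<1$. Both contradict $r(L)=1$. Hence $Lu=u$, and $(\ln u,\lambda(g))$ solves the MPE.

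\medskip\noindent
\emph{Case 2: $r(R)\ge1$.} By \eqref{eq:CW} there is $m\in\cM$ such that
\begin{equation}\label{eq:mR}
m\Bigl(\ln\frac{Rv}{v}\Bigr)\ge0,\qquad v\in C_+.
\end{equation}
For $s\in(1,2)$, use \eqref{eq:CW} for $L$ to choose $v_s\in C_+$ with $Lv_s\le sv_s$, normalised by $\eta(v_s)=1$.

First, we show that $m$ is singular. We have $Gv_s\le v_s/(2-s)$, so
\[
\frac{Rv_s}{v_s}\le\frac1{2-s}-\frac1{v_s}.
\]
By \eqref{eq:mR} and the inequality $\ln y\le y-1$,
\[
m(1/v_s)\le\frac{s-1}{2-s}=:\delta_s^2,
\]
where $\delta_s>0$ and $\delta_s\to0$ as $s\downarrow1$. The function $f_s:=\min(1,\delta_sv_s)\in\cF$ satisfies $f_s\le\delta_sv_s$ and $1-f_s\le1/(\delta_sv_s)$. Thus $\eta(f_s)\le\delta_s$ and $m(1-f_s)\le\delta_s$. Since $\nu\ll\eta$, also $\nu(f_s)\to0$, and $m$ is singular.

Second, we show that $m$ is a maximiser for $g$. Fix $z\in C_+$ and put $\varphi:=\ln(Lz/z)$. Let $\epsilon\in(0,1)$ and $s>1$ satisfy $se^{\epsilon\|\varphi\|}<2$, and let $u:=v_s^{1-\epsilon}z^\epsilon$. By H\"older's inequality,
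\[
Lu\le(Lv_s)^{1-\epsilon}(Lz)^\epsilon\le se^{\epsilon\varphi}u.
\]
Hence $v:=2u-Lu\ge(2-se^{\epsilon\varphi})u$ belongs to $C_+$, and $Rv\le Gv=u$. Inserting this $v$ in \eqref{eq:mR} we obtain
\[
m\bigl(\ln(2-se^{\epsilon\varphi})\bigr)\le0.
\]
Let $s\downarrow1$, divide by $\epsilon$, and let $\epsilon\downarrow0$. Both limits are uniform on $E$, and we get $m(\varphi)\ge0$. This reads $m(g)-m(\ln(z/\bP z))\ge\lambda(g)$. As $z\in C_+$ was arbitrary, $m(g)-I(m)\ge\lambda(g)$.
\end{proof}

The second result shows that the gap in (ii) is exactly what a perturbation of the reward must overcome in order to destroy or to create a solution.

\begin{theorem}\label{th:distance}
Let $\bP$ be a Feller kernel satisfying \eqref{A.0}. Then $\cS$ is open, and for every $g\in C(E)$
\[
\dist\bigl(g,C(E)\setminus\cS\bigr)=\tfrac12\bigl(\lac(g)-\ls(g)\bigr)^+,\qquad
\dist(g,\cS)=\tfrac12\bigl(\ls(g)-\lac(g)\bigr)^+.
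\]
\end{theorem}

\begin{proof}
If $I=\infty$ on $\cM_{\mathrm s}$, then $\ls\equiv-\infty$ and $\cS=C(E)$ by Theorem~\ref{th:criterion}, so there is nothing to prove. Otherwise $D:=\lac-\ls$ is finite. Adding $f$ to the reward changes each of $\lac$ and $\ls$ by a number in $[\inf f,\sup f]$, so $|D(g+f)-D(g)|\le2\spn f$. As $\cS=\{D>0\}$, the set $\cS$ is open and ``$\ge$'' holds in both formulas.

Let $g\in\cS$. The second formula is then trivial. Apply Proposition~\ref{pr:ekeland} to a singular mean of finite rate, let $a\uparrow1$, and optimise over the mean. This gives $2\dist(g,C(E)\setminus\cS)\le\lambda(g)-\ls(g)$, and $\lambda(g)=\lac(g)$ by Proposition~\ref{pr:necessary}.

Let $g\notin\cS$. Now the first formula is trivial, and $\lambda(g)=\ls(g)$ by Theorem~\ref{th:criterion}. We claim that
\begin{equation}\label{eq:liminf}
\liminf_{n\to\infty}\tfrac1n\inf_{x\in E}T_g^n0(x)\ge\lac(g).
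\end{equation}
Take $m\in\cM_{\mathrm{ac}}$ with $c:=m(g)-I(m)>-\infty$. By the definition of $I$ we have $m(T_gf-f)\ge c$ for all $f\in C(E)$, and hence $m(T_g^n0)\ge nc$. Fix $\epsilon>0$ and let $B_n:=\{T_g^n0\ge n(c-\epsilon)\}$. From $T_g^n0\le n\|g\|$ we get $m(B_n)\ge\epsilon/(\|g\|-c+\epsilon)$. Let $L$, $G$ and $\eta$ be as in \eqref{eq:G}. Since $m\ll\eta$, it follows that $\inf_n\eta(B_n)>0$. Next,
\[
\|G1\|\,L^n1\ge L^nG1=GL^n1\ge\eta(L^n1).
\]
Multiplying by $e^{n\lambda(g)}$ we obtain $\|G1\|\exp(T_g^n0)\ge\eta(B_n)e^{n(c-\epsilon)}$ on $E$. This proves \eqref{eq:liminf}.

A theorem of Kohlberg and Neyman \cite{KohNey1981} states that every nonexpansive map $T$ of a normed space into itself satisfies $\inf_w\|Tw-w\|=\lim_n\|T^n0\|/n$. We apply it to $T_g$ on $C(E)/\bR$. Together with \eqref{eq:liminf} it gives
\[
\inf_{w\in C(E)}\spn{T_gw-w}\le\tfrac12\bigl(\lambda(g)-\lac(g)\bigr)=\tfrac12\bigl(\ls(g)-\lac(g)\bigr).
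\]
For each $w\in C(E)$ the reward $g-(T_gw-w)=w-\ln\bP e^w$ is solvable, with solution $(w,0)$. So the left-hand side is at least $\dist(g,\cS)$.
\end{proof}

The worst-case bound \eqref{eq:PS} follows from Theorem~\ref{th:criterion}, in a multi-step form that includes the boundary case.

\begin{corollary}\label{co:worst}
Fix $g\in C(E)$, $\Lambda\in(0,1)$ and $n\ge1$. The reward $g$ is solvable for every Feller kernel satisfying \eqref{A.1} with $\Lambda$ and $n$ if and only if
\begin{equation}\label{eq:worst}
\sup g-g(y)<-\tfrac1n\ln\Lambda\qquad\text{for every }y\in E.
\end{equation}
\end{corollary}

\begin{proof}
($\Leftarrow$) Under \eqref{A.1} we have $\bP^nf\le\nu(f)+\Lambda$ for $f\in\cF$. Lemma~\ref{lm:lower} therefore gives
\begin{equation}\label{eq:Dob}
I(m)\ge-\tfrac1n\ln\Lambda,\qquad m\in\cM_{\mathrm s}.
\end{equation}
Integrating \eqref{eq:worst} with respect to $\nu$, we get $\ls(g)\le\sup g+\frac1n\ln\Lambda<\nu(g)\le\lac(g)$.

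($\Rightarrow$) We use the kernel behind \cite[Example 3.1]{PitSte}. Fix $y\in E$, let $q:=\Lambda^{1/n}$ and put $\bP(x,\cdot):=(1-q)\delta_y+q\delta_x$. This kernel is Feller and satisfies \eqref{A.1}. The MPE at $y$ gives $\lambda=g(y)$, and then
\[
e^{g(y)-g(x)}=q+(1-q)e^{w(y)-w(x)}\ge q+(1-q)e^{-2\|w\|},\qquad x\in E.
\]
Taking the infimum over $x$ yields \eqref{eq:worst}.
\end{proof}

\begin{remark}[The boundary case]
For $n=1$, condition \eqref{eq:worst} agrees with \eqref{eq:PS} except when $\spn g=k(\Lambda)$ and $g$ does not attain its infimum. In that case \cite[Theorem 4.1]{PitSte} asserts, with the proof omitted, that some kernel has no bounded solution. Corollary~\ref{co:worst} shows that a solution always exists there. The exception cannot occur on a compact space.
\end{remark}

\section{The exact span threshold and existence for all reward functions}\label{S:all}
We now fix the kernel and let the reward vary. Under \eqref{A.0} put
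\[
\kappa(\bP):=\tfrac12\inf_{m\in\cM_{\mathrm s}}I(m)=\tfrac12\bigl(\lac(0)-\ls(0)\bigr).
\]
Since $0\in\cS$, we have $\kappa(\bP)\in(0,\infty]$. Under \eqref{A.1}, inequality \eqref{eq:Dob} says that $\kappa(\bP)\ge k(\Lambda)/n$. To describe $\kappa(\bP)$ without means, call a sequence $(f_j)\subset\cF$ \emph{vanishing} if it is non-increasing and $\nu(f_j)\to0$.

\begin{theorem}\label{th:threshold}
Let $\bP$ be a Feller kernel satisfying \eqref{A.0}.
\begin{enumerate}
\item Every $g\in C(E)$ with $\sup g-\nu(g)<2\kappa(\bP)$ is solvable. This covers all $g$ with $\spn g<\kappa(\bP)$ and, if $\nu$ has full support, all $g$ with $\spn g\le\kappa(\bP)$.
\item For every $t>\kappa(\bP)$ there is an unsolvable $g\in C(E)$ with $\spn g<t$.
\item A number $t\in[0,\infty)$ satisfies $t\le2\kappa(\bP)$ if and only if $\lambda(tf_j)\to0$ for every vanishing sequence $(f_j)$.
\end{enumerate}
\end{theorem}

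\begin{proof}
(1.) We have $\ls(g)\le\sup g-2\kappa(\bP)<\nu(g)\le\lac(g)$, so Theorem~\ref{th:criterion} applies. Moreover $\sup g-\nu(g)\le2\spn g$, with strict inequality if $\nu$ has full support and $g$ is not constant.

(2.) This is Theorem~\ref{th:distance} for the reward $0$.

(3.) Proposition~\ref{pr:ekeland} with $g=0$, combined with part 1, gives
\begin{equation}\label{eq:mass}
I(m)\ge2\kappa(\bP)\,\sigma(m)\qquad\text{whenever }\sigma(m)>0.
\end{equation}
Let $t\le2\kappa(\bP)$ and let $(f_j)$ be vanishing. The numbers $\lambda(tf_j)$ decrease to some $b\ge0$. Let $m_j$ be a maximiser for $tf_j$ and let $m$ be a cluster point of $(m_j)$. For $j\ge i$ we have $b\le t\,m_j(f_i)-I(m_j)$, so by semicontinuity $b\le t\,m(f_i)-I(m)$. Letting $i\to\infty$ and using \eqref{eq:mass}, we get $b\le t\sigma(m)-I(m)\le0$.

Let $t>2\kappa(\bP)$. Choose a singular $m$ and $\epsilon>0$ with $I(m)<t(1-\epsilon)$. Choose $h_i\in\cF$ with $\nu(h_i)\to0$ and $m(1-h_i)\le2^{-i}\epsilon$, $i\ge1$. The sequence $f_j:=\min(h_1,\dots,h_j)$ is vanishing and $m(f_j)\ge1-\epsilon$. Hence $\lambda(tf_j)\ge t(1-\epsilon)-I(m)>0$ for all $j$.
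\end{proof}

We can now answer the question raised at the end of \cite{PitSte}. No mixing is assumed in advance.

\begin{corollary}\label{co:all}
For a Feller kernel $\bP$ the following conditions are equivalent:
\begin{enumerate}
\item[(i)] the MPE has a bounded continuous solution for every $g\in C(E)$;
\item[(ii)] \eqref{A.0} holds and $I(m)=\infty$ for every singular mean $m$;
\item[(iii)] \eqref{A.0} holds and, for every vanishing sequence $(f_j)$ and every $\epsilon>0$,
\[
\lim_{j\to\infty}\limsup_{n\to\infty}\frac1n\ln\sup_{x\in E}\Pb_x\Bigl[\frac1n\sum_{i=0}^{n-1}f_j(x_i)\ge\epsilon\Bigr]=-\infty.
\]
\end{enumerate}
If $E$ is compact, they hold if and only if \eqref{A.0} holds and every probability measure of finite rate is absolutely continuous with respect to $\nu$.
\end{corollary}

\begin{proof}
By Proposition~\ref{pr:meagre}, (i) implies \eqref{A.0}, so we may assume \eqref{A.0} throughout. By Theorem~\ref{th:threshold}, both (i) and (ii) say that $\kappa(\bP)=\infty$, that is, $\lambda(tf_j)\to0$ for all $t>0$ and all vanishing $(f_j)$. Let $J_j(\epsilon)$ be the upper limit in $n$ appearing in (iii). Chebyshev's inequality, and splitting the expectation according to the event in (iii), give
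\[
J_j(\epsilon)\le\lambda(tf_j)-t\epsilon,\qquad 0\le\lambda(tf_j)\le\max\{t\epsilon,\ t+J_j(\epsilon)\}.
\]
As $t$ and $\epsilon$ are arbitrary, (iii) is also equivalent to $\kappa(\bP)=\infty$. The last statement follows from \eqref{eq:mass} and $\cM=\cP(E)$.
\end{proof}

\section{Geometric escape rates and strong Feller kernels}\label{S:geom}
Pitera and Stettner suggested that solvability should be governed by the geometric rate at which the chain can linger in negligible sets. In this section we confirm this for strong Feller kernels, that is, kernels mapping bounded measurable functions to $C(E)$. Under \eqref{A.0} let
\[
\beta_n:=\lim_{\delta\downarrow0}\sup\{\bP^n(x,B):x\in E,\ B\in\cE,\ \nu(B)\le\delta\},\qquad
\varrho:=\inf_{n\ge1}\beta_n^{1/n}.
\]
The $\beta_n$ are the Doeblin coefficients used in \cite[Corollary III.2]{Hen2007} to bound essential spectral radii; see also \cite{Wu2004}. The inequality in the next theorem is essentially a consequence of those bounds, and our contribution is the equality.

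\begin{theorem}\label{th:strong}
Let $\bP$ be a Feller kernel satisfying \eqref{A.0}. Then $\kappa(\bP)\ge k(\varrho)$. If $\bP$ is strong Feller, then $\kappa(\bP)=k(\varrho)$.
\end{theorem}

\begin{proof}
Let $m$ be singular, with $f_j$ as in \eqref{eq:sing}. For each $\epsilon>0$ we have $f_j\le\epsilon+\ind_{\{f_j>\epsilon\}}$ and $\nu(f_j>\epsilon)\to0$, so $\limsup_j\|\bP^nf_j\|\le\beta_n$. Lemma~\ref{lm:lower} gives $I(m)\ge-\ln\varrho$, which is the first claim.

Now let $\bP$ be strong Feller. We may assume that $\varrho>0$. We first find small sets in which the chain stays for a long time. For $n\ge1$ put $\epsilon_n:=\varrho^n/(4n)$. As $\beta_n\ge\varrho^n$, there are $y_n\in E$ and $H_n\in\cE$ with $\bP^n(y_n,H_n)\ge\varrho^n/2$ and $\nu(H_n)\le2^{-n}\epsilon_n/n$. Let
\[
D_n:=\bigcup_{i=0}^{n-1}\{y\in E:\bP^i(y,H_n)>\epsilon_n\}.
\]
Invariance of $\nu$ and Markov's inequality give $\nu(D_n)\le2^{-n}$. By the Markov property, $\Pb_{y_n}[x_i\notin D_n,\ x_n\in H_n]\le\epsilon_n$ for $1\le i\le n$. Thus the decreasing sets $B_j:=\bigcup_{n\ge j}D_n$ satisfy $\nu(B_j)\to0$ and
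\begin{equation}\label{eq:stay}
\Pb_{y_n}[x_1,\dots,x_n\in B_j]\ge\varrho^n/4,\qquad n\ge j.
\end{equation}

Next, we replace the indicators of these sets by continuous functions. Fix $t>-\ln\varrho$ and choose $a>0$ with $t+(1+a)\ln\varrho>0$. The functions $p_j:=\bP(\cdot,B_j)$ are continuous and non-increasing in $j$, and $\nu(p_j)\to0$. Hence
\[
f_j:=\bigl(1+\tfrac at\ln p_j\bigr)^+,\qquad\text{with }f_j:=0\text{ on }\{p_j=0\},
\]
is a vanishing sequence, and $p_j^a\le e^{tf_j-t}$. Fix $n\ge j$, let $\Omega$ be the event in \eqref{eq:stay}, and put $Z:=\prod_{i<n}p_j(x_i)$. We have $Z>0$ almost surely on $\Omega$. With $0/0:=0$, successive conditioning gives $\Eb_{y_n}[\ind_\Omega/Z]\le1$. By H\"older's inequality,
\[
(\varrho^n/4)^{1+a}\le\Pb_{y_n}[\Omega]^{1+a}\le\Eb_{y_n}[\ind_\Omega/Z]^a\,\Eb_{y_n}[Z^a]\le\exp\bigl(T_{tf_j}^n0(y_n)-nt\bigr).
\]
Letting $n\to\infty$, we get $\lambda(tf_j)\ge t+(1+a)\ln\varrho>0$ for every $j$. By part 3 of Theorem~\ref{th:threshold}, $t>2\kappa(\bP)$. Letting $t\downarrow-\ln\varrho$ completes the proof.
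\end{proof}

On a discrete space every kernel is strong Feller, and $\varrho$ can be read from the hitting times $\tau_F:=\inf\{i\ge1:x_i\in F\}$.

\begin{corollary}\label{co:countable}
Let $E$ be finite or denumerable, with the discrete topology.
\begin{enumerate}
\item Under \eqref{A.0} we have $\kappa(\bP)=k(\varrho)$ and
\begin{equation}\label{eq:hit}
\varrho=\inf_{n\ge1}\,\inf_F\,\sup_{x\in E}\Pb_x[\tau_F>n]^{1/n},
\end{equation}
where $F$ ranges over the finite subsets of $E_\nu:=\{y:\nu(\{y\})>0\}$.
\item For an arbitrary kernel, the MPE has a bounded solution for every bounded $g$ if and only if there is a communicating class $K$ with the following property: for every $\alpha\in(0,1)$ there are a finite set $F\subset K$ and $n\ge1$ such that $\sup_{x\in E}\Pb_x[\tau_F>n]\le\alpha^n$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1.) For $y\in E_\nu$, invariance gives $\bP^i(y,B)\le\nu(B)/\nu(\{y\})$ for all $i\ge0$. So for finite nonempty $F\subset E_\nu$ the strong Markov property yields
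\[
\bP^n(x,B)\le\Pb_x[\tau_F>n]+\nu(B)\big/\min_{y\in F}\nu(\{y\}).
\]
Conversely, $\Pb_x[\tau_F>n]\le\bP^n(x,E\setminus F)$, and $\nu(E\setminus F)$ can be made arbitrarily small. Hence $\beta_n=\inf_F\sup_x\Pb_x[\tau_F>n]$, and Theorem~\ref{th:strong} applies.

(2.) If every reward is solvable, then \eqref{A.0} holds and $\kappa(\bP)=\infty$ by Corollary~\ref{co:all}, so $\varrho=0$. The set $E_\nu$ is absorbing, and by Proposition~\ref{pr:minor} each of its points is accessible from every state. It is therefore a communicating class, and \eqref{eq:hit} shows that we can take $K=E_\nu$.

Conversely, let $K$ have the stated property and fix $z\in K$. Take $F$ and $n$ corresponding to $\alpha=1/2$. From any state the chain hits $F$ within $n$ steps with probability at least $1/2$, and $z$ is accessible from each of the finitely many points of $F$. So $\inf_x\bA_N(x,\{z\})>0$ for some $N$. This gives \eqref{A.0} and $z\in E_\nu$. Thus $K\subset E_\nu$, and part 1 yields $\varrho=0$ and $\kappa(\bP)=\infty$.
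\end{proof}

\begin{remark}[Relation to earlier criteria]
For finite $E$, part 2 says that there is one recurrent class and that it is entered within a bounded number of steps. This is the criterion of \cite{CavHer2009}. A super-geometric condition of the same form appears in \cite[Proposition 5.2]{PitSte}, where it extends solvability from an invariant set to the whole space; part 2 also decides solvability on the invariant set. For strong Feller, topologically transitive kernels, Wu \cite{Wu2004} proved the related fact that the Donsker--Varadhan large deviation principle holds exactly when the essential spectral radius is zero.
\end{remark}

\section{Examples}\label{S:ex}
The first example shows that the exact threshold can exceed the bound \eqref{eq:PS} by any amount.

\begin{example}[Exact threshold for success runs]\label{ex:runs}
Let $E=\{1,2,\dots\}$, $\bP(i,\{i+1\})=q_i$ and $\bP(i,\{1\})=1-q_i$, where $q_i>0$ and $\sup_iq_i<1$. Then $\Delta(\bP)=\sup_iq_i$, while $\kappa(\bP)=k(\varrho)$ with
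\[
\varrho=\inf_{n\ge1}\limsup_{i\to\infty}\,(q_iq_{i+1}\cdots q_{i+n-1})^{1/n}.
\]
In particular, if $q_i\to q$, then every bounded $g$ with $\spn g\le k(q)$ is solvable, and for $q>0$ this constant cannot be increased.
\end{example}

\begin{proof}
Distinct rows $i$ and $j$ are at total variation distance $\max(q_i,q_j)$, so \eqref{A.1} holds with $n=1$. The chain is irreducible, so $E_\nu=E$. For $F=\{1,\dots,M\}$, the probability $\Pb_i[\tau_F>n]$ equals $q_i\cdots q_{i+n-1}$ if $i\ge M$ and is zero otherwise. The claims follow from Corollary~\ref{co:countable} and Theorem~\ref{th:threshold}.
\end{proof}

For $q_i\equiv\frac12$ this is \cite[Example 7.1]{PitSte}, where unsolvable rewards with $\spn g>\ln2$ are constructed. The exact threshold of that chain is $\frac12\ln2$.

The second example shows that, without the strong Feller property, neither the Dobrushin coefficients nor the numbers $\beta_n$ determine the threshold.

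\begin{example}[Equal mixing rates with different thresholds]\label{ex:rotation}
Let $E=\bR/\mathbb Z$ with Lebesgue measure $\ell$, let $\phi$ be an irrational rotation, and let $q\in(0,1)$. For $\pi\in\cP(E)$ put
\[
\bP(x,\cdot):=(1-q)\pi+q\delta_{\phi(x)}.
\]
Then $\Delta(\bP^n)=\beta_n=q^n$ for all $n$ and all $\pi$. Moreover:
\begin{enumerate}
\item If $\pi=\ell$, then every $g\in C(E)$ is solvable, although the chain stays for $n$ steps in the $\nu$-null orbit of its starting point with probability $q^n$.
\item If $\pi=\delta_0$, then $\kappa(\bP)=k(q)$, although the chain leaves each closed $\nu$-null set within a bounded number of steps.
\end{enumerate}
\end{example}

\begin{proof}
We have
\[
\bP^n(x,\cdot)=q^n\delta_{\phi^n(x)}+(1-q)\sum_{i=0}^{n-1}q^i\,\pi\circ\phi^{-i},\qquad
\nu=(1-q)\sum_{i\ge0}q^i\,\pi\circ\phi^{-i}.
\]
Since some point is not an atom of $\nu$, these formulas give $\Delta(\bP^n)=\beta_n=q^n$.

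We show that a singular $m$ with $I(m)<\infty$ must equal $\ell$. Take $f_j$ as in \eqref{eq:sing}. Then $\pi(f_j)\to0$, because $(1-q)\pi\le\nu$. For $z\in C_+$, $\epsilon\in(0,1)$ and $v:=z(\epsilon+f_j)$ we have
\[
\bP v\le\|z\|(\epsilon+\pi(f_j))+q(1+\epsilon)\,z\circ\phi.
\]
Insert $v$ in the definition of $I$, use \eqref{eq:concave}, and let $j\to\infty$ and then $\epsilon\downarrow0$. This gives
\[
I(m)\ge m(\ln z-\ln z\circ\phi)-\ln q.
\]
Taking $z=e^{tf}$ with arbitrary $t\in\bR$ and $f\in C(E)$, we see that $m$ is $\phi$-invariant. By unique ergodicity of $\phi$, $m=\ell$. On the other hand, $\bP v\ge q\,v\circ\phi$ for $v\in C_+$, so $I(\ell)\le-\ln q$.

If $\pi=\ell$, then $\nu=\ell$. No singular mean has finite rate, and Corollary~\ref{co:all} applies. An orbit is countable, so almost surely the chain leaves it at the first draw from $\pi$.

If $\pi=\delta_0$, then $\nu$ is purely atomic and $\ell$ is singular. Hence $\kappa(\bP)\le k(q)$, and \eqref{eq:Dob} gives equality. A closed $\nu$-null set does not contain $0$, so any draw from $\pi$ leaves it. Its complement is open and nonempty, so by minimality and compactness every orbit of $\phi$ also leaves it within a bounded number of steps.
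\end{proof}

Thus, for general mixing Feller kernels, super-geometric escape from all null sets is not necessary for solvability for every reward, and super-geometric escape from closed null sets is not sufficient. The deciding quantity is the rate of singular occupation laws. All results above concern a single kernel. Theorem~\ref{th:criterion} uses linearity through the resolvent $G$, and we leave open whether \eqref{eq:signed} has a counterpart for controlled Bellman equations.

\end{document}
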